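# The Exact Price of Non-Smoothness in Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combes and Proutière showed that a unimodal bandit whose mean reward behaves like $\mu^\star-C|x-x^\star|^\xi$ near its peak can be played with expected regret $O(\sqrt{T\log T})$ when $\xi$ and $C$ are unknown. We determine exactly how far this rate can be improved if the regret must have an exponential tail. Consider the bound $\sqrt{T\log T}\,(u+v\log(1/\delta))$, required to hold with probability $1-\delta$ for all $\delta$ at once. It is attainable if $uv>\sigma^2\kappa(\xi)^2$ and unattainable if $uv<\sigma^2\kappa(\xi)^2$. Here $\sigma^2$ is the reward variance at the peak, and $\kappa$ is given in closed form. We have $\kappa(1)=1/2$, and $\kappa(\xi)>0$ if and only if $\xi<2$. So the factor $\sqrt{\log T}$, which is absent with finitely many arms, is necessary precisely for peaks sharper than a parabola. The lower bound holds when only the position and height of the peak are unknown. The matching algorithm knows neither $\xi$ nor $C$.

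## 1 Introduction

In a continuous unimodal bandit, a learner selects arms in $[0,1]$ for $T$ rounds and receives noisy rewards whose mean $\mu$ has a single peak $x^\star$. Combes and Proutière [6] introduced the Stochastic Pentachotomy (SP) algorithm for this problem. On peaks of the form $\mu^\star-C|x-x^\star|^\xi$, its expected regret is $O(\sqrt{T\log T})$ whatever the unknown exponent $\xi$. They compare this with the lower bound $\Omega(\sqrt T)$. The comparison leaves open whether the logarithm reflects a real obstacle, and whether a cusp is any harder than a smooth peak.

We answer both questions for a standard form of high-probability guarantee, in which the algorithm is not told the confidence level. Let $\mathcal R$ be the sum of the gaps of the selected arms. An algorithm satisfies the *$(u,v)$-bound* at $\mu$ and $T$ if

$$
\mathbb P_\mu\Big[\mathcal R>\sqrt{T\log T}\,\big(u+v\log(1/\delta)\big)\Big]\le\delta\qquad\text{for all }\delta\in(0,1).\tag{1}
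$$

Define

$$
J(\xi)=\int_{\mathbb R}\frac{\big(|t|^\xi+1-|t-1|^\xi\big)^2}{|t|^{1+\xi}}\,dt,\qquad \kappa(\xi)=\sqrt{\frac{2}{\xi J(\xi)}}.\tag{2}
$$

The integral is finite exactly when $\xi<2$, so $\kappa(\xi)=0$ for $\xi\ge2$. We prove that the boundary of the set of attainable pairs is $uv=\sigma^2\kappa(\xi)^2$. This has three consequences.

- For $\xi<2$, no bound $o(\sqrt{T\log T})\log(e/\delta)$ is possible. The case $\xi=1$ shows this for one-dimensional concave Lipschitz bandits as well.
- For $\xi\ge 2$, the constant in front of $\sqrt{T\log T}\log(e/\delta)$ can be made arbitrarily small.
- Ignorance of $\xi$, of $C$ and of the shape of $\mu$ away from its peak costs nothing, even in the leading constant.

The logarithm counts scales. An exponential tail requires evidence against a shift of the peak by $h$, in an amount proportional to the loss that this shift would cause. Collecting it costs the same regret at each dyadic scale of $h$. When $\xi<2$, a sample taken at one scale says little about the others, so these costs add up. The integral $J(\xi)$ measures how much the scales share.

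Our lower bound concerns algorithms with exponential tails. It does not assert that the logarithm is needed when only the expectation is controlled.

**Related work.** Before [6], continuous unimodal bandits were studied under stronger regularity assumptions by Cope [7] and by Yu and Mannor [17]. Regret $\sqrt T$ up to logarithmic factors is also known for convex bandits [1] and for Bull's zooming continuous functions [4]. Carpentier, Rouyer, Tsybakov and Akhavan [5] recently removed all logarithms from the expected optimization error for convex functions of one variable. Over Hölder classes, adapting the regret to unknown smoothness has a polynomial cost [11, 13].

The closest results on tails concern a fixed finite number of arms. There, one algorithm achieves regret $O(\sqrt T\log(e/\delta))$ for all $\delta$; see [3] and [9, eq. (2)]. Gerchinovitz and Lattimore [9] showed that the product of the expected regret and the coefficient of $\log(1/\delta)$ is $\Omega(T)$. Simchi-Levi, Zheng and Zhu [14] determined the order of this trade-off for stochastic bandits, following work of Fan and Glynn [8] on heavy regret tails. These arguments use alternatives at one scale at a time and give a product of order $T$. We obtain the order $T\log T$ and its exact constant.

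We borrow three ideas. Interval trimming with three interior arms comes from [1, 6]. Weighing information against regret over a family of alternatives goes back to Graves and Lai [10]. Following a cheap guess by a verification phase was used by Yamamoto and Itoh [16] in feedback coding and by Karnin [12] in best-arm identification.

## 2 Problem Formulation and Notation

In round $n\le T$, a possibly randomized algorithm that knows $T$ selects $x(n)\in[0,1]$. It receives a fresh reward with law $\nu(\mu(x(n)))$. Here $(\nu(m))_{m\in\mathcal M}$ is a regular natural exponential family, such as the Bernoulli, Gaussian or Poisson family. It is parametrized by its mean, which ranges over an open interval $\mathcal M$. Let $\sigma(m)$ be the standard deviation of $\nu(m)$.

We use two standard facts, both uniform for $m$ in a compact subset of $\mathcal M$. The first is Bernstein's inequality [2, Theorem 2.10]. There is $c_0$ such that the centered sum $S(n)$ of $n$ samples from $\nu(m)$ satisfies

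$$
\mathbb P\big[|S(n)|>\sigma(m)\sqrt n\,w+c_0w^2\big]\le 2e^{-w^2/2},\qquad w\ge0.\tag{3}
$$

The second follows from a Taylor expansion of the log-partition function. For fixed $\alpha>0$ and $m'\to m$,

$$
d_\alpha(m,m'):=\frac1\alpha\log\int\Big(\frac{d\nu(m)}{d\nu(m')}\Big)^{\alpha}d\nu(m)=(1+\alpha+o(1))\frac{(m-m')^2}{2\sigma(m)^2}.\tag{4}
$$

Write $\mu^\star=\mu(x^\star)$, $\sigma=\sigma(\mu^\star)$, $\Delta(x)=\mu^\star-\mu(x)$ and $\mathcal R=\sum_{n\le T}\Delta(x(n))$.

**Definition 2.1.** For $\xi>0$, the class $\mathcal P_\xi$ consists of the continuous functions $\mu:[0,1]\to\mathcal M$ that increase strictly up to some $x^\star\in(0,1)$, decrease strictly afterwards, and satisfy, for some $C>0$,

$$
\Delta(x)=(1+o(1))\,C|x-x^\star|^\xi\qquad(x\to x^\star).\tag{5}
$$

For each such $\mu$ there are $c_1,c_2>0$ with

$$
\Delta(x)\le c_2|x-x^\star|^\xi,\qquad \Delta(x')-\Delta(x)\ge c_1|x'-x|^\xi.\tag{6}
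$$

The first inequality holds for all $x$. The second holds whenever $x$ lies between $x^\star$ and $x'$ and $|x-x^\star|\le2|x'-x|$. Near $x^\star$ both follow from (5), since the last condition gives $|x-x^\star|\le\frac23|x'-x^\star|$. Elsewhere they follow from compactness and strict monotonicity.

A set of such functions is a *uniform family* if:

- $\xi,C,c_1,c_2,x^\star$ and $1-x^\star$ stay in a compact subset of $(0,\infty)$;
- the values of the functions stay in a compact subset of $\mathcal M$;
- the convergence in (5) is uniform.

**Proposition 2.2.** For $\xi\ge2$, $J(\xi)=\infty$. For $0<\xi<2$,

$$
J(\xi)=8H_\xi+2\pi\Big(2-\frac{\Gamma(2\xi+1)}{\Gamma(\xi+1)^2}\Big)\cot\frac{\pi\xi}{2},\qquad H_\xi=\int_0^1\frac{1-t^\xi}{1-t}\,dt.
$$

In particular, $\kappa$ is continuous on $(0,\infty)$.

For example, $\kappa(0^+)=1/\sqrt2$, $\kappa(1/2)\approx0.650$, $\kappa(1)=1/2$ and $\kappa(3/2)\approx0.265$.

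**Notation.** The letter $A$ denotes a positive constant that does not depend on $T$ and may change between occurrences. All $o(\cdot)$ and $O(\cdot)$ terms have deterministic bounds. We set

$$
L=\log T,\qquad s=\sqrt{T/L},\qquad K=L^{1/4},\qquad Q=e^{\sqrt L},
$$

and let $\rho$ be the integer power of $2$ in $[Q/s,\,2Q/s)$. Thus $sL=\sqrt{T\log T}$ and $s^2L=T$. The factor $Q$ exceeds every power of $L$ and is $T^{o(1)}$. Throughout, $T$ is large.

## 3 The Audited Polychotomy Algorithm

The Audited Polychotomy (AP) algorithm first locates the peak using tests that are cheap, but too unreliable for (1). It then audits the result at all scales with a single set of samples. Almost all of the regret is incurred in the audit.

The inputs are $T$, a slack $\tau\in(0,1)$, and a number $a>0$ that balances $u$ against $v$. Put $\bar\kappa=\kappa+\tau$ and $\mathcal H=[\tau/2,\,2/\tau]$. Let $M$ be the integer given by Lemma A.1, which depends only on $\tau$.

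### 3.1 The Descent

A *test* with accuracy $\epsilon$ and size $n$ on an interval $I$ takes $n$ fresh samples at each of the quarter points $x_1<x_2<x_3$ of $I$. Let $\hat\mu_1,\hat\mu_2,\hat\mu_3$ be the averages. If $\hat\mu_2-\hat\mu_1\ge\epsilon$, the test removes the left quarter of $I$. Otherwise, if $\hat\mu_2-\hat\mu_3\ge\epsilon$, it removes the right quarter.

A *descent* with budgets $s_j\ge1$ starts from $I=[0,1]$ and goes through levels $j=0,1,\dots$. At level $j$ it repeats the test with accuracy $\epsilon_j=2^{-j}$ and size $\lceil s_j/\epsilon_j\rceil$, until a test removes nothing. We use *light* levels, with $s_j=s/K$, and *heavy* levels, with $s_j=sK$.

### 3.2 The Audit

The audit takes an interval $I$ with midpoint $z$. Let $\bar n=\rho^{-2}$.

1. Estimate the exponent by $\zeta=\log\rho/\log|I|$. Reject unless $|I|<1$, $\zeta\in\mathcal H$ and $1/L\le z\le1-1/L$.

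2. Play $z$ for $\bar n$ rounds, and let $\hat m$ be the average reward. Reject unless $\hat m\in\mathcal M$ and $\hat\sigma:=\sigma(\hat m)\in\mathcal H$.

3. Set
$$
r=(Q^2\rho)^{1/\zeta},\qquad Y=\{\pm re^{i/M}:i=0,1,\dots\}\cap[-1/L,1/L],\qquad b=\frac{a\hat\sigma\zeta\bar\kappa(\zeta)\,s}{M}.
$$
For each $y\in Y$, play $z+y$ until the sum of the deficits $\hat m-(\text{reward})$ at this arm reaches $b$. Reject if $\bar n$ pulls do not suffice. Otherwise let $G(y)>0$ be the average deficit.

4. Accept if $G\le1$ on $Y$, $G(\pm r)\le Q^3\rho$, and
$$
\Big|\log\frac{G(y)}{|y|^\zeta}-\log\frac{G(y')}{|y'|^\zeta}\Big|\le\frac1M\qquad\text{whenever }M^{-2}\le|y/y'|\le M^2.\tag{7}
$$
Otherwise reject.

Step 3 spends a regret of about $b$ on each arm, without knowing its gap. Step 4 checks that the deficits follow a power law centered at $z$.

**Algorithm 1: AP$(\tau,a)$.** Carry out the following steps, stopping at round $T$.

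1. Start a descent in which level $j$ is light if $Q^5\rho\le\epsilon_j\le1/Q$, and heavy otherwise.
2. Pause it when the level with $\epsilon_j=\rho$ ends, and audit the current interval. If that level has not ended after $\lfloor T/Q\rfloor$ rounds, reject at that time without an audit.
3. Upon acceptance, resume the descent. Upon rejection, start a second descent from $[0,1]$ with all levels heavy.

## 4 Performance Analysis of the Audited Polychotomy Algorithm

Unless stated otherwise, in this section $\mu\in\mathcal P_\xi$ and $\xi,\sigma\in[\tau,1/\tau]$. All proofs are in the appendix.

### 4.1 Risk and Cost of the Subroutines

A test with accuracy $\epsilon$ is *accurate* if its three averages are within $\epsilon/4$ of their means. Consider a descent that runs forever. Put $\Lambda=\epsilon_j$ if its first inaccurate test occurs at level $j$, and $\Lambda=0$ if there is none.

**Lemma 4.1.** For every descent and every $j$:

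(a) $\mathbb P[\Lambda=\epsilon_j]\le A\exp(-s_j\epsilon_j/A)$.

(b) If $\Lambda<\epsilon_j$, level $j$ lasts at most $As_j/\epsilon_j$ rounds and has regret at most $As_j$. It ends with $x^\star\in I$ and $\epsilon_j/A\le|I|^\xi\le A\epsilon_j$.

(c) If $\Lambda\le\epsilon_j$, level $j$ is reached, and $\max_I\Delta\le A\epsilon_j$ from its start onwards.

Call a sequence of random variables $V_T\ge0$ *negligible* if $\mathbb E e^{qV_T}\to1$ for every $q>0$. By Hölder's inequality, finite sums of negligible variables are negligible.

From now on, $\Lambda$ refers to the first descent of AP. Let $D=\max_I\Delta$ for the audited interval $I$, with $D=0$ if there is no audit. Put $\beta_\star=a/(\sigma\bar\kappa(\xi))$.

**Theorem 4.2.** For $T$ large enough:

(i) AP rejects with probability at most $1/T$.

(ii) The regret of the audit is at most $(a\sigma\bar\kappa(\xi)+V_T)\,sL$, where $V_T$ is negligible.

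(iii) Fix $0<\beta<\beta_\star$. On the event $\{\Lambda\le1/Q,\ D\ge Q^4\rho\}$, the conditional probability of acceptance given the first descent is at most $e^{-\beta sD}$.

Accepting a wrong interval can cost $TD=sD\cdot\sqrt{T\log T}$. Statement (iii) makes this exponentially unlikely, at the same rate for every scale $D$.

### 4.2 Regret Upper Bounds

**Theorem 4.3.** Let $w=\sigma(\kappa(\xi)+2\tau)$. There is $T_0$ such that AP$(\tau,a)$ satisfies the $(aw,\,w/a)$-bound at $\mu$ for all $T\ge T_0$. The same $T_0$ works throughout a uniform family with $\xi,\sigma\in[\tau,1/\tau]$.

The slack and the restrictions on $\xi$ and $\sigma$ disappear once any rate of convergence in (5) is prescribed.

**Corollary 4.4.** Let $a>0$, and let $\omega$ be a positive nondecreasing function on $(0,1]$ with $\omega(0^+)=0$. There is one algorithm with the following property. Take any $\xi>0$, any $\mu\in\mathcal P_\xi$ for which the $o(1)$ in (5) is $O(\omega(|x-x^\star|))$, and any $w>\sigma\kappa(\xi)$. Then the algorithm satisfies the $(aw,\,w/a)$-bound at $\mu$ for all large $T$.

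**Remark 1.** SP itself satisfies no $(u,v)$-bound for large $T$. Take Bernoulli rewards, and suppose that its left arm returns only zeros and its other two arms only ones. It then removes the left quarter after $O(\log T)$ rounds. A bounded number of such phases discards a neighbourhood of $x^\star$. So SP has linear regret with probability at least $T^{-A}$, whereas (1) bounds this probability by $\exp(-\Omega(\sqrt{T/\log T}))$.

## 5 Fundamental Performance Limits

Fix $\xi\in(0,2)$ and $C>0$, both known to the algorithm. Consider the functions

$$
\mu_{\theta,m}(x)=m-C|x-\theta|^\xi.
$$

Let $\Theta$ be the open set of pairs $(\theta,m)$ such that $\theta\in(0,1)$ and $\mu_{\theta,m}$ takes values in $\mathcal M$. We identify a pair with its function. Fix $\mu=\mu_{\theta,m}\in\Theta$ and an arbitrarily small neighbourhood $\mathcal N\subset\Theta$ of it.

The next theorem says that an exponential moment on $\mathcal N$ forces a large regret at $\mu$, with probability tending to one.

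**Theorem 5.1.** Let $\sqrt T\le v_T=o(T)$. Suppose that $\sup_{\lambda\in\mathcal N}\mathbb E_\lambda e^{\mathcal R/v_T}$ stays bounded along a sequence of horizons $T\to\infty$. Then along this sequence, for every $\gamma\in(0,1)$,

$$
\mathbb P_\mu\Big[\mathcal R\le 2\gamma\,\sigma^2\kappa(\xi)^2\,\frac{T}{v_T}\log\frac{T}{v_T}\Big]\to0.
$$

**Corollary 5.2.** Let $u,v>0$.

(i) If $uv<\sigma^2\kappa(\xi)^2$, then for all large $T$ no algorithm satisfies the $(u,v)$-bound throughout $\mathcal N$.

(ii) If $uv>\sigma^2\kappa(\xi)^2$, and $\mathcal N$ and $\tau$ are small enough, then AP$(\tau,\sqrt{u/v})$ satisfies it throughout $\mathcal N$ for all large $T$.

The constant also cannot be improved by letting $T_0$ depend on the reward function, except on a small set of functions.

**Corollary 5.3.** Fix an algorithm. Consider the pairs $(\theta,m)\in\Theta$ at which it satisfies, for all large $T$, some fixed $(u,v)$-bound with $uv<\sigma(m)^2\kappa(\xi)^2$. These pairs form a meagre set.

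## 6 Conclusion

For regret bounds with an exponential tail, the rate $\sqrt{T\log T}$ of [6] is optimal exactly when $\xi<2$. Its best constant is $\sigma\kappa(\xi)$, whether or not the smoothness is known. The results are asymptotic, and AP is not tuned for moderate horizons. For $\xi\ge2$ we have shown that the constant is zero, but we have not determined the exact order of the regret.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Consider an accurate test with accuracy $\epsilon$ on an interval $I\ni x^\star$.

If it removes the left quarter, then $\mu(x_2)-\mu(x_1)\ge\epsilon/2$. Hence $x^\star>x_1$, and $x^\star$ stays in the interval. Moreover, $c_2|I|^\xi\ge\Delta(x_1)\ge\epsilon/2$. The right quarter is symmetric.

If it removes nothing, then $\mu(x_2)-\mu(x_k)\le3\epsilon/2$ for $k=1,3$. Choose $k$ so that $x_2$ lies between $x^\star$ and $x_k$. Since $|x_2-x^\star|\le|I|/2=2|x_k-x_2|$, (6) gives $c_1(|I|/4)^\xi\le3\epsilon/2$.

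So, as long as all tests are accurate, level $j$ starts and ends with $x^\star\in I$ and $|I|^\xi\le A\epsilon_j$. This gives (c), because the intervals are nested.

An accurate removal at a level at most $j$ requires $|I|^\xi\ge\epsilon_j/(2c_2)$, and it multiplies $|I|$ by $3/4$. Hence $|I|^\xi\ge\epsilon_j/A$ until level $j$ ends or a test is inaccurate. It also follows that level $j$ contains at most $A$ tests up to and including the first inaccurate test of the descent. This gives (b).

Finally, apply (3) with $w=\epsilon\sqrt n/A$. A test of size $n$ and accuracy $\epsilon\le1$ is inaccurate with conditional probability at most $6e^{-n\epsilon^2/A}$. A union bound gives (a). $\square$

### A.2 Proof of Theorem 4.2

**Setup.** Generate the two descents independently, each running forever. Let $\Lambda'$ be the analogue of $\Lambda$ for the second one. Let $F=\{Q^5\rho\le\Lambda\le1/Q\}$ be the event that the first inaccurate test occurs at a light level. Then

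$$
s\Lambda\mathbf 1_{F^c},\qquad s\Lambda/Q\qquad\text{and}\qquad s\Lambda'\qquad\text{are negligible.}\tag{8}
$$

Indeed, the nonzero values $t$ of each variable lie in a geometric progression of ratio $2$. By Lemma 4.1(a) and $Q/K\ge K$, each value has probability at most $Ae^{-Kt/A}$. The exponential moment of order $q$ is therefore at most $e^{q/\sqrt K}+A\sum_{t>K^{-1/2}}e^{-(K/A-q)t}$, which tends to $1$.

The first descent determines whether Step 1 of the audit is reached and passed. If it is, the descent also determines $z,\zeta,r$ and $Y$, and

$$
|I|=Q^{-2/\zeta}r=o(r),\qquad r\le 1/L,\qquad |Y|\le2M\log(1/r)+2\le ML/\zeta+2.\tag{9}
$$

In this case, give each arm $z+y$, for $y\in Y\cup\{0\}$, its own stack of $\bar n$ independent rewards. Let $S_y(n)$ be their centered partial sums and $\sigma_y=\sigma(\mu(z+y))$. Let $W_y$ be the smallest $w\ge0$ such that

$$
|S_y(n)|\le\sigma_y\sqrt n\,w+c_0w^2\qquad\text{for all }n\le\bar n.
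$$

Given the first descent, the $W_y$ are independent, and (3) yields $\mathbb P[W_y>w]\le2Te^{-w^2/2}$. Hence, still conditionally,

$$
\mathbb E e^{\chi W_y^2/2}\le 2T/(1-\chi)\qquad(0<\chi<1).\tag{10}
$$

Put $W=\max_yW_y$, and $W=0$ if Step 2 is not reached.

Let $g(y)=\hat m-\mu(z+y)$. The total deficit after $n$ pulls of $z+y$ is $ng(y)-S_y(n)$. If it first reaches $b$ at pull $N\le\bar n$, then $|G(y)-g(y)|=|S_y(N)|/N$ and $1/N\le G(y)/b$. Therefore

$$
|G(y)-g(y)|\le\sigma_yW_y\sqrt{G(y)/b}+c_0W_y^2\,G(y)/b.\tag{11}
$$

Whenever Step 3 is reached, $s/A\le b\le As$. Also, $D\le A\max(\Lambda,\rho)$ by Lemma 4.1(c).

**Proof of (i).** Let $E=\{\Lambda<\rho,\ W\le L\}$. Since $s\rho\ge Q$,

$$
\mathbb P[E^c]\le ALe^{-Q/(AK)}+ALTe^{-L^2/2}\le1/T.
$$

We show that AP accepts on $E$.

By Lemma 4.1(b), the descent pauses after at most $AsK/\rho\le ATK/(LQ)$ rounds, which is before the deadline. It pauses with $x^\star\in I$ and $\rho/A\le|I|^\xi\le A\rho$. Thus $\zeta=\xi+O(1/L)$, Step 1 is passed, and $Q^2\rho/A\le r^\xi\le AQ^2\rho$.

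Next, $|\hat m-\mu(z)|\le AL\rho$ and $\Delta(z)\le A\rho$. So $\hat\sigma=\sigma+o(1)$, and Step 2 is passed.

By (5) and (9), uniformly on $Y$,

$$
g(y)=\Delta(z+y)+O(L\rho)=(1+o(1))\,C|y|^\xi\ge Q^2\rho/A.
$$

The deficit after $\bar n$ pulls would be at least $Q^2/(A\rho)-AL/\rho$, which exceeds $b$. So Step 3 is passed.

Divide (11) by $G(y)$ and use $bg(y)\ge Q^3/A$. This gives $|1-g/G|\le o(1)\sqrt{g/G}+o(1)$. Hence $G(y)=(1+o(1))C|y|^\xi$ uniformly on $Y$. Since $M$ is fixed and $\zeta=\xi+o(1)$, all conditions of Step 4 hold.

**Proof of (ii).** Step 2 costs at most $\bar nD$. Suppose that Step 3 pulls $z+y$ exactly $N\ge1$ times. Then $N\le\bar n$ and $(N-1)g(y)\le b+S_y(N-1)$. Also, $\Delta(z+y)=\Delta(z)-S_0(\bar n)/\bar n+g(y)$. Therefore

$$
N\Delta(z+y)\le A+b+\bar nD+|S_0(\bar n)|+|S_y(N-1)|.
$$

So the audit costs at most

$$
|Y|b+AL\big(1+\bar nD+\sqrt{\bar n}\,W+W^2\big),
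$$

where the first term is absent if Step 3 is not reached.

By (9), $|Y|b\le a\hat\sigma\bar\kappa(\zeta)sL+2b$. This is always at most $AsL$, and on $E$ it is at most $(a\sigma\bar\kappa(\xi)+o(1))sL$. Now use $\sqrt{\bar n}=1/\rho\le s/Q$ and $D\le A(\Lambda+\rho)$. The cost of the audit, divided by $sL$, is at most

$$
a\sigma\bar\kappa(\xi)+o(1)+A\mathbf 1_{E^c}+As\Lambda/Q+AW^2/Q.
$$

The indicator is negligible because $\mathbb P[E^c]\to0$, and $s\Lambda/Q$ is negligible by (8). For the last term, Jensen's inequality and (10) give $\mathbb Ee^{qW^2/Q}\le(\mathbb Ee^{W^2/4})^{4q/Q}\le(ALT)^{4q/Q}\to1$.

**Proof of (iii).** Condition on a first descent with $\Lambda\le1/Q$ and $D\ge Q^4\rho$. We may assume that Step 1 is passed. Let $h=x^\star-z$. Since $c_1|h|^\xi\le D\le A/Q$, we have $M|h|\le1/L$.

Define a set $Y'\subset Y$ of at most $A$ points as follows.

- If $|h|<Mr$, let $Y'=\{y_0\}$, where $y_0\in\{-r,r\}$ and $y_0h\le0$.
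- If $|h|\ge Mr$, let $Y'=\{y\in Y:|h|/M\le|y|\le M|h|\}$.

Fix $\beta_1\in(\beta,\beta_\star)$. We claim that acceptance implies

$$
W_0^2+\sum_{y\in Y'}W_y^2>2\beta_1sD.\tag{12}
$$

To see that this suffices, choose $\chi<1$ with $\chi\beta_1>\beta$. By (10) and independence, (12) has conditional probability at most $T^Ae^{-\chi\beta_1sD}$. This is at most $e^{-\beta sD}$, because $sD\ge Q^5$.

Suppose then that the audit accepts and (12) fails. Since $s\rho^2\le2Q\rho\le2D/Q^3$,

$$
|\hat m-\mu(z)|\le A\big(\rho\sqrt{sD}+\rho^2sD\big)=o(D).
$$

It follows that $\hat\sigma=\sigma+o(1)$ and

$$
g(y)=\Delta(z+y)-\Delta(z)+o(D).\tag{13}
$$

For $y\in Y'$ we have $\sigma_y=\sigma+o(1)$. Since $G\le1$, we also have $W_y^2G(y)/b\le AD=o(1)$. So (11) gives

$$
W_y^2\ge(1-o(1))\,\frac{b}{\sigma^2}\,\frac{(G(y)-g(y))^2}{G(y)}.\tag{14}
$$

*Case $|h|<Mr$.* Here $D\le c_2(|h|+|I|)^\xi\le Ar^\xi$. By (5) and (13),

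$$
g(y_0)=C\big((|h|+r)^\xi-|h|^\xi\big)+o(r^\xi)\ge D/A.
$$

Acceptance gives $G(y_0)\le Q^3\rho\le D/Q$. So (14) yields $W_{y_0}^2\ge QsD/A$. Then (12) holds, a contradiction.

*Case $|h|\ge Mr$.* Here $|I|=o(|h|)$, so $D=(1+o(1))C|h|^\xi$. Since $r\le|h|/M$ and $M|h|\le1/L$, the set $U=\{y/h:y\in Y'\}$ is a full grid of the form in Lemma A.1. By (5) and (13),

$$
g(ht)/D=|t-1|^\xi-1+o(1)\qquad\text{uniformly for }t\in U.
$$

Together with (7), this shows that Lemma A.1 applies to $t\mapsto G(ht)/D$ and $t\mapsto g(ht)/D$. Summing (14) and inserting the value of $b$, we get

$$
\sum_{y\in Y'}W_y^2\ge(1-o(1))\,\frac{a\zeta\bar\kappa(\zeta)s}{\sigma M}\cdot\frac{2MD}{\zeta\bar\kappa(\zeta)\bar\kappa(\xi)}=(2-o(1))\,\beta_\star sD.
$$

Again (12) holds, a contradiction. $\square$

### A.3 Proof of Theorem 4.3

Let $i$ be the first level with $\epsilon_i\le1/(sK)$. Then $i\le AL$ and $T\epsilon_i\le sL/K$. In the first descent, at most $A\sqrt L$ of the levels up to $i$ are heavy. Hence

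$$
\sum_{j\le i}s_j\le A\big(sK\sqrt L+sL/K\big)\le AsL/K.
$$

**First descent.** By Lemma 4.1(b), the levels with $\epsilon_j>\max(\Lambda,\epsilon_i)$ cost at most $AsL/K$ in total. By Lemma 4.1(c), each later round costs at most $A\max(\Lambda,\epsilon_i)$. On $F^c$ we bound the number of these rounds by $T$.

On $F$, at most $T/Q$ of them precede the audit or the deadline. The others are played only after acceptance, and each costs at most $D$. Let $B$ be the event that $F$ occurs and the audit accepts. The regret of the first descent, divided by $sL$, is then at most

$$
A/K+As\Lambda\mathbf 1_{F^c}+As\Lambda/Q+sD\mathbf 1_B.
$$

The first three terms are negligible by (8).

**Second descent.** The same use of Lemma 4.1 bounds its regret, divided by $sL$, by $A(K+s\Lambda')\mathbf 1\{\text{rejection}\}$. By independence, Theorem 4.2(i) and (8), the exponential moment of order $q$ of this variable is at most

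$$
1+T^{-1}e^{qAK}\,\mathbb Ee^{qAs\Lambda'}\to1.
$$

So it is negligible too. Adding Theorem 4.2(ii), we obtain

$$
\frac{\mathcal R}{sL}\le a\sigma\bar\kappa(\xi)+V_T+sD\mathbf 1_B,\qquad V_T\text{ negligible}.\tag{15}
$$

**Wrong acceptance.** Let $0<\beta'<\beta''<\beta_\star$. Split according to whether $D<Q^4\rho$, and apply Theorem 4.2(iii) with $\beta''$ when $D\ge Q^4\rho$. This gives

$$
\mathbb Ee^{\beta'sD\mathbf 1_B}\le1+\mathbb P[F]\,e^{\beta'sQ^4\rho}+e^{-(\beta''-\beta')sQ^4\rho}.
$$

By Lemma 4.1(a), $\mathbb P[F]\le AL\exp(-sQ^5\rho/(AK))$. Since $Q/K\to\infty$ and $sQ^4\rho\ge Q^5$, the right side tends to $1$.

**Conclusion.** Take $\beta=a/w<\beta_\star$ and $\beta'\in(\beta,\beta_\star)$. Hölder's inequality applied to (15) gives

$$
\mathbb E\exp\Big(\beta\Big(\frac{\mathcal R}{sL}-aw\Big)\Big)\le(1+o(1))\,e^{-\beta a\sigma\tau}\le1
$$

for large $T$. Markov's inequality now gives (1) for every $\delta$, with $u=aw$ and $v=1/\beta=w/a$.

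Every constant and error term in Sections A.1–A.3 depends on $\mu$ only through the bounds that define a uniform family. The ratio $\beta_\star/\beta$ is also bounded away from $1$. This proves the last assertion. $\square$

### A.4 Proof of Corollary 4.4

The functions in question form an increasing union of uniform families $\mathcal F_n$, $n\ge2$. To define $\mathcal F_n$, require that:

- $\xi,\sigma,C,c_1,c_2,x^\star$ and $1-x^\star$ lie in $[1/n,n]$;
- the values of $\mu$ lie in the $n$-th set of a compact exhaustion of $\mathcal M$;
- the $o(1)$ in (5) is at most $n\,\omega(|x-x^\star|)$ in absolute value.

Choose strictly increasing $T_n$ such that the conclusion of Theorem 4.3 holds on $\mathcal F_n$ for $\tau=1/n$ and $T\ge T_n$. Run AP$(1/n,a)$ when $T_n\le T<T_{n+1}$. For given $\mu$ and $w$, all large $n$ satisfy $\mu\in\mathcal F_n$ and $\sigma(\kappa(\xi)+2/n)\le w$. $\square$

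### A.5 Proof of Theorem 5.1

Put $\eta=1/v_T$, so that $\eta^2T\le1$ and $\eta T\to\infty$. Suppose that the event in the theorem has probability at least $p>0$ along a subsequence. Let $\tilde{\mathbb E}$ denote expectation under $\mathbb P_\mu$ conditioned on this event. Fix $\alpha>0$ with $(1+3\alpha)\gamma<1$.

**The alternatives.** For small $h\neq0$, let $e_h=C|h|^\xi$ and $\lambda_h=\mu_{\theta+h,\,m+e_h}$. The new height is chosen so that $\lambda_h(\theta)=\mu(\theta)$. Writing $y=x-\theta$, we have

$$
k_h(x):=\lambda_h(x)-\mu(x)=C\big(|y|^\xi+|h|^\xi-|y-h|^\xi\big).
$$

The substitution $h=yt$ gives

$$
\int_{\mathbb R}k_h(x)^2\,\frac{dh}{e_h|h|}=J(\xi)\,\Delta(x).\tag{16}
$$

At $y=0$ both sides vanish. Thus, with these weights, every arm supplies the same total information per unit of regret.

Define

$$
q_h(x)=d_\alpha(\mu(x),\lambda_h(x))+\frac{\alpha k_h(x)^2}{2\sigma^2}.
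$$

Note that $k_h\to0$ uniformly as $h\to0$. By (4), there are $r_0,h_1>0$ such that the following hold for $|h|\le h_1$:

- $\lambda_h\in\mathcal N$;
- $q_h\le(1+3\alpha)k_h^2/(2\sigma^2)$ when $|y|\le r_0$;
- $q_h\le Ak_h^2$ everywhere.

When $|y|>r_0$, the range $|h|\le h_1$ in (16) involves only $|t|\le h_1/r_0$. Since $J(\xi)<\infty$, its share of the integral tends to $0$ with $h_1$. After decreasing $h_1$, we therefore have

$$
\int_{|h|\le h_1}q_h(x)\,\frac{dh}{e_h|h|}\le(1+3\alpha)\frac{J(\xi)}{2\sigma^2}\,\Delta(x)\qquad\text{for all }x\in[0,1].\tag{17}
$$

**Evidence against one alternative.** Let $\ell_h=\log(d\mathbb P_\mu/d\mathbb P_{\lambda_h})$ be the log-likelihood ratio of the whole history. Let $\mathcal R_h$ be the regret of the selected arms, measured with $\lambda_h$. Then

$$
\mathbb E_\mu e^{\eta\mathcal R_h-\ell_h}=\mathbb E_{\lambda_h}e^{\eta\mathcal R_h}\le A.
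$$

By the definition of $d_\alpha$ and successive conditioning,

$$
\mathbb E_\mu\exp\Big(\alpha\ell_h-\alpha\sum_{n\le T}d_\alpha\big(\mu(x(n)),\lambda_h(x(n))\big)\Big)=1.
$$

Passing to $\tilde{\mathbb E}$ multiplies these two expectations by at most $1/p$. Apply Jensen's inequality to both and eliminate $\tilde{\mathbb E}\ell_h$. This gives

$$
\tilde{\mathbb E}\sum_{n\le T}d_\alpha\big(\mu(x(n)),\lambda_h(x(n))\big)\ge\eta\,\tilde{\mathbb E}\mathcal R_h-A.
$$

The gap of $x$ under $\lambda_h$ is $e_h+\Delta(x)-k_h(x)\ge e_h-k_h(x)$. Also, $\eta k_h\le\alpha k_h^2/(2\sigma^2)+\sigma^2\eta^2/(2\alpha)$. Since $\eta^2T\le1$, we conclude that

$$
\tilde{\mathbb E}\sum_{n\le T}q_h(x(n))\ge\eta Te_h-A,\tag{18}
$$

where $A$ does not depend on $h$ or $T$.

**Summing over scales.** Define $h_0>0$ by $e_{h_0}=1/(\eta T)$. Integrate (18) against $dh/(e_h|h|)$ over $h_0\le|h|\le h_1$. On this range,

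$$
\int\frac{dh}{|h|}=\frac2\xi\log(\eta T)+O(1),\qquad\int\frac{dh}{e_h|h|}\le\frac{2\eta T}{\xi}.
$$

Using (17) on the left side, we obtain

$$
(1+3\alpha)\frac{J(\xi)}{2\sigma^2}\,\tilde{\mathbb E}\mathcal R\ge\frac2\xi\,\eta T\log(\eta T)-A\eta T.
$$

By the conditioning and (2), the left side is at most $(1+3\alpha)\gamma\cdot\frac2\xi\,\eta T\log(\eta T)$. This is a contradiction as $\eta T\to\infty$. $\square$

### A.6 Proofs of Corollaries 5.2 and 5.3

**Corollary 5.2(i).** Suppose that the bound holds throughout $\mathcal N$ for infinitely many $T$. Choose $u'>u$ and $v'>v$ with $u'v'<\sigma^2\kappa(\xi)^2$, and put $v_T=v'sL$.

By (1), $\mathcal R/(sL)$ is stochastically dominated by $u+vZ$, where $Z$ is standard exponential. Hence $\mathbb E_\lambda e^{\mathcal R/v_T}\le e^{u/v'}/(1-v/v')$ on $\mathcal N$. Since $2(T/v_T)\log(T/v_T)\sim sL/v'$, Theorem 5.1 gives $\mathbb P_\mu[\mathcal R\le u'sL]\to0$. But (1) makes this probability at least $1-e^{-(u'-u)/v}$, a contradiction.

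**Corollary 5.2(ii).** A small neighbourhood of $\mu$ is a uniform family. For small $\tau$, all its members satisfy $\xi,\sigma\in[\tau,1/\tau]$ and $\sigma(\kappa(\xi)+2\tau)\le\sqrt{uv}$. Apply Theorem 4.3.

**Corollary 5.3.** Fix rationals $u,v>0$ and an integer $T_0$. Let $O\subset\Theta$ be the open set where $uv<\sigma(m)^2\kappa(\xi)^2$. Let $S\subset O$ be the subset where the $(u,v)$-bound holds for all $T\ge T_0$.

For a fixed history, the likelihood and the regret are continuous in $(\theta,m)$. By Fatou's lemma, the probability in (1) is lower semicontinuous in $(\theta,m)$. So $S$ is closed in $O$. By Corollary 5.2(i), $S$ has empty interior, and hence it is nowhere dense. The set in Corollary 5.3 is contained in the countable union of these sets $S$. $\square$

### A.7 Technical Results

The first lemma shows that fitting a wrong amplitude or a wrong exponent cannot hide a misplaced peak from the audit.

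**Lemma A.1.** For every $\tau\in(0,1)$ there is an integer $M\ge2$ with the following property. Let $\xi,\zeta\in\mathcal H$ and $t_0>0$, and put

$$
U=\{\pm t_0e^{i/M}:i\in\mathbb Z\}\cap\{1/M\le|t|\le M\}.
$$

Let $G:U\to(0,\infty)$ be such that $\log(G(t)/|t|^\zeta)$ has oscillation at most $1/M$. Let $g:U\to\mathbb R$ be within $1/M$ of $|t-1|^\xi-1$. Then

$$
\frac{\zeta\,\bar\kappa(\zeta)\,\bar\kappa(\xi)}{M}\sum_{t\in U}\frac{(G(t)-g(t))^2}{G(t)}\ge2.
$$

**Proof.** Suppose that there is a counterexample for every $M$, with exponents $\xi_M,\zeta_M$. Let $p_M$ be one of the values of $G(t)/|t|^{\zeta_M}$. Along a subsequence, $\xi_M\to\xi$, $\zeta_M\to\zeta$ and $p_M\to p\in[0,\infty]$.

Define $f_M$ to equal the summand at $t$ on the cell $\{te^x:0\le x<1/M\}$, for each $t\in U$, and to be zero elsewhere. The sum divided by $M$ is then $\int f_M(t)\,dt/|t|$. For $t\notin\{0,2\}$,

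$$
f_M(t)\to f(t)=\frac{\big(p|t|^\zeta+1-|t-1|^\xi\big)^2}{p|t|^\zeta},
$$

where $f=\infty$ if $p\in\{0,\infty\}$.

If $(p,\zeta)\ne(1,\xi)$, then $f(t)\to\infty$ as $|t|\to\infty$, so $\int f\,dt/|t|=\infty$. If $(p,\zeta)=(1,\xi)$, the integral is $J(\xi)$, and $\xi\bar\kappa(\xi)^2J(\xi)>2$ because $\bar\kappa>\kappa$. In both cases, Fatou's lemma and the continuity of $\bar\kappa$ show that the inequality holds for large $M$ in the subsequence. This is a contradiction. $\square$

**Proof of Proposition 2.2.** Let $k(t)=|t|^\xi+1-|t-1|^\xi$. Since $k(1/t)=|t|^{-\xi}k(t)$,

$$
J(\xi)=2\int_{-1}^1k(t)^2|t|^{-1-\xi}\,dt.
$$

Near $0$, $k(t)=O(|t|^{\min(\xi,1)})$, and $k(t)\sim\xi t$ if $\xi>1$. So $J(\xi)$ is finite exactly when $\xi<2$. Direct integration gives $J(1)=8$, which agrees with the formula. Assume from now on that $\xi\in(0,2)\setminus\{1\}$.

Put $\Gamma_c(z)=2\Gamma(z)\cos(\pi z/2)$ and $\Phi_p(z)=\int_{-1}^1|t|^{z-1}(1-t)^p\,dt$. The Riesz composition formula [15, Ch. V, §1] states that, for $z>0$, $p>-1$ and $z+p<0$,

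$$
\int_{\mathbb R}|t|^{z-1}|1-t|^p\,dt=B_p(z):=\frac{\Gamma_c(z)\,\Gamma_c(p+1)}{\Gamma_c(z+p+1)}.
$$

The left side equals $\Phi_p(z)+\Phi_p(-p-z)$. Expanding $(1-t)^p$ at $0$ continues $\Phi_p(z)$ meromorphically to $\operatorname{Re}p>-1$ and $z\in\mathbb C$. The identity $\Phi_p(z)+\Phi_p(-p-z)=B_p(z)$ persists there.

The function $\Psi(z)=\int_{-1}^1k(t)^2|t|^{z-1-\xi}\,dt$ is analytic on a half-plane containing $0$. Expanding the square for $\operatorname{Re}z>\xi$ and continuing analytically gives

$$
\Psi(z)=\frac2{z+\xi}+\frac4z+\frac2{z-\xi}+\Phi_{2\xi}(z-\xi)-2\Phi_\xi(z)-2\Phi_\xi(z-\xi).
$$

The rational part is odd in $z$. Hence

$$
\Psi(z)+\Psi(-z)=B_{2\xi}(z-\xi)-2B_\xi(z)-2B_\xi(-z).
$$

The reflection formula and the identity $H_\xi=\Gamma'(\xi+1)/\Gamma(\xi+1)-\Gamma'(1)$ give

$$
B_{2\xi}(-\xi)=-2\pi\,\frac{\Gamma(2\xi+1)}{\Gamma(\xi+1)^2}\cot\frac{\pi\xi}2,\qquad B_\xi(z)=\frac2z-2H_\xi-\pi\cot\frac{\pi\xi}2+O(z).
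$$

Letting $z\to0$ yields the stated formula for $J(\xi)=2\Psi(0)$. The formula is continuous on $(0,2)$ and tends to $+\infty$ as $\xi\uparrow2$. So $\kappa$ is continuous on $(0,\infty)$. $\square$
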